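# Optimal Fixed-Coefficient Acceleration of Dynamic Programming for LTL Surrogate Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for a Linear Temporal Logic (LTL) objective can be evaluated without graph analysis by dynamic programming on a surrogate reward that discounts only accepting states, by a factor $\gamma_B$. The known guarantee costs about $n\varepsilon^{-n}/(1-\gamma_B)$ updates per digit of accuracy. Here $n$ bounds the number of undiscounted states, and $\varepsilon$ bounds the nonzero transition probabilities from below. We determine how far this cost can be reduced by combining earlier iterates and their Bellman updates with scalar coefficients fixed in advance. For $\varepsilon<1/2$, $\gamma_B\ge 1/2$ and large $n$, the best asymptotic cost per digit is $\varepsilon^{-7n/12}/(1-\gamma_B)$, up to factors depending only on $\varepsilon$. For recursions with constant coefficients and bounded memory, the best exponent is $2n/3$, and two steps of memory attain it. The upper bounds assume exact arithmetic, but need neither reversibility nor a condition on the spectrum. For fixed $\varepsilon$ and $\gamma_B$, the lower bounds hold on chains with $O(n)$ states.

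## I. Introduction

LTL describes tasks, such as patrolling while staying safe, whose success depends on an entire infinite run. On a Markov decision process (MDP), such a task reduces to visiting a set of accepting states infinitely often [2], [3]. Model checking computes the probability of success after analyzing the transition graph. The surrogate reward of Bozkurt et al. [4] instead gives a value function that approximates this probability and can be computed by Bellman updates alone.

The surrogate is often used with no discount on rejecting states [5], and then its Bellman equation can have several solutions [6]. Xuan and Wang [1] proved that dynamic programming started at zero still converges to the right one. Their error bound after $k$ updates is
$$\big(1-(1-\gamma_B)\varepsilon^{n}\big)^{\lfloor k/(n+1)\rfloor}.\tag{1}$$
Chains that keep resetting, like those of Haddad and Monmege [7], show that the plain update needs exponentially many steps. It is natural to ask whether momentum, or a more elaborate combination of iterates, reduces the exponent.

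Existing results on acceleration do not answer this. The speedup of Goyal and Grand-Clément [8] requires a reversible chain. The methods of Akian et al. [9] and Cowal et al. [10] allow complex eigenvalues, but assume that these lie in special regions. The lower bounds in [8], [11] use more states than updates, so they cannot detect a cost exponential in the number of states. Chatterjee et al. [12] reach a subexponential number of updates for reachability, using graph preprocessing and an adaptive search over guessed values.

This work settles the question for schemes whose coefficients depend on $n,\varepsilon,\gamma_B$ but not on the chain. Like the update in [1], these schemes are linear and never analyze the graph. We show that the exponent $n$ can be lowered to $7n/12$ and no further. In particular, the square-root speedup familiar from symmetric problems is impossible. For stationary recursions of bounded order, the answer is $2n/3$.

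The intuition is that a slow error mode needs deep traps of undiscounted states, and an oscillating mode needs several traps. Since the traps share $n$ states, the slowest modes can hardly oscillate. We determine this trade-off at every time scale.

## II. Preliminaries

This section fixes the model and the surrogate reward. Unmarked norms are infinity norms.

### A. Markov chains with Büchi objectives

A memoryless policy on the product of an MDP and a limit-deterministic Büchi automaton [3] induces a finite Markov chain. It has a state set $S$, a transition matrix $P$ and accepting states $B\subseteq S$. The other states are *rejecting*. Let $Z$ be the union of the bottom strongly connected components that contain no accepting state, and let $X=S\setminus Z$.

**Definition 1.** The class $\mathcal C(n,\varepsilon)$ consists of all such chains with $|X\setminus B|\le n$ whose nonzero transition probabilities are at least $\varepsilon$.

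Our $n$ bounds the quantity called $n'$ in [1]. As there, the number of accepting states is unrestricted.

### B. Surrogate reward and Bellman update

Put $\beta=1-\gamma_B$. An accepting state has reward $R(s)=\beta$ and discount $\Gamma(s)=\gamma_B$. A rejecting state has reward $0$ and discount $1$. The value function is
$$V(s)=\mathbb E\Big[\sum_{t\ge0}R(s_t)\prod_{i<t}\Gamma(s_i)\,\Big|\,s_0=s\Big]\in[0,1].$$
It tends to the satisfaction probability as $\gamma_B\to1$ [4], [5]. It is a fixed point of the Bellman update $\mathcal TU=R+\Gamma PU$, where $\Gamma$ acts as a diagonal matrix.

The value function and all iterates started at zero vanish on $Z$. We therefore restrict vectors to $X$ in the analysis, and write $H$ for the restriction of $\Gamma P$ to $X$. Then $V=R+HV$. The schemes themselves need not know $Z$.

**Remark 1.** We use the following theorem of Dmitriev and Dynkin [13] (see also [14]): every eigenvalue $\lambda$ of a $j\times j$ stochastic matrix, $j\ge3$, satisfies
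$$\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/j)\le1.\tag{2}$$
We also borrow their invariant polygons and several other classical methods: Faber-type polynomials [15], the rational map of a stationary scheme [16], pseudospectral bounds [17], and Carleman's differential inequality [18]. Polynomial lower bounds for methods with fixed coefficients appear in optimization [19].

## III. Problem Formulation and Main Result

This section defines the schemes that we compare and states their optimal rates.

### A. Schemes with fixed coefficients

**Definition 2.** A *fixed-coefficient scheme* starts at $U_0=0$ and computes
$$U_k=\sum_{i<k}\big(a_{ki}U_i+b_{ki}\mathcal TU_i\big),\qquad \sum_{i<k}(a_{ki}+b_{ki})=1.$$
The real scalars $a_{ki},b_{ki}$ may depend on $n,\varepsilon,\gamma_B$ and the total number of updates, but not on the chain.

This covers relaxation, momentum, anchoring and Chebyshev iteration. By induction, $V-U_k=p(H)V$ for a real polynomial $p$ of degree at most $k$ with $p(1)=1$. Conversely, any such $p(z)=\sum_i c_iz^i$ is realized by the running sum $\sum_i c_i\mathcal T^i(0)$. The best worst-case error after $k$ updates is therefore
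$$E_k=\inf_{\deg p\le k,\ p(1)=1}\ \sup_{\mathcal C(n,\varepsilon)}\|p(H)V\|.$$

**Definition 3.** A *stationary scheme of order $q$* is a recursion
$$U_{k+1}=\sum_{i=0}^{q-1}\big(a_iU_{k-i}+b_i\mathcal TU_{k-i}\big),\qquad\sum_i(a_i+b_i)=1,$$
with real coefficients independent of the chain. Its *convergence factor* is the supremum of $|x|$ over the roots of $x^q=\sum_i(a_i+b_iz)x^{q-1-i}$, where $z$ ranges over the eigenvalues of $H$ for all chains in $\mathcal C(n,\varepsilon)$.

This factor is the worst asymptotic rate over all chains and all starting vectors on $X$.

> **Problem Formulation:** Determine the decay rate of $E_k$, and the best convergence factor of a stationary scheme, in terms of $n$, $\varepsilon$ and $\gamma_B$.

### B. Overview of the main result

Define
$$L=\frac{\varepsilon^{-7n/12}}{1-\gamma_B},\qquad L_{\rm st}=\frac{\varepsilon^{-2n/3}}{1-\gamma_B}.$$

**Theorem 1.** For each $\varepsilon\in(0,1/2)$ there are positive constants $c,C,n_0$, depending only on $\varepsilon$, such that for all $\gamma_B\in[1/2,1)$, $n\ge n_0$ and $k\ge0$,
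$$c\,e^{-Ck/L}\le E_k\le C L^{11}e^{-ck/L}.$$

**Theorem 2.** Let $\varepsilon,\gamma_B,n$ be as in Theorem 1.

- Every stationary scheme of order $q$ has convergence factor at least $1-C/L_{\rm st}$, where $C$ depends only on $\varepsilon$ and $q$.
- If also $\varepsilon^{n/21}\le1-\gamma_B$, an explicit scheme of order two has convergence factor at most $1-c/L_{\rm st}$. Started at zero, it satisfies $\|U_k-V\|\le CL_{\rm st}^6(k+1)e^{-ck/L_{\rm st}}$ on all of $\mathcal C(n,\varepsilon)$. Here $c,C$ are absolute constants.

For fixed $\varepsilon$ and $\gamma_B$, both lower bounds use only chains with $O(n)$ states in total.

**Corollary 1.** Fix $\varepsilon$ and $\gamma_B$ as above, and a sufficiently small $\delta>0$. As $n\to\infty$, the least number of updates with which a fixed-coefficient scheme guarantees error at most $\delta$ on $\mathcal C(n,\varepsilon)$ is $\varepsilon^{-(7/12+o(1))n}$.

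The exponent comes from the scales and weights
$$r_j=\beta\varepsilon^{n/j}\quad(j\ge1),\qquad \alpha_j=\frac{2}{(j+1)(j+2)}\quad(j\ge3).$$
Roughly, an eigenvalue $1+w$ with $r_j\ll|w|\ll r_{j+1}$ involves at most $j$ traps. For $j\ge2$, this forces $|\arg w|$ to be at least about $\pi/2+\pi/j$. The power $w^{j/(j+2)}$ opens the excluded sector into a half-plane. Combining these powers over all scales leads to the telescoping identities
$$\frac12+\sum_{i=3}^j\alpha_i=\frac j{j+2},\qquad \frac12+\sum_{j\ge3}\frac{\alpha_j}{j}=\frac7{12},\qquad r_1^{1/2}\prod_{j\ge3}r_j^{\alpha_j}=\frac1L.\tag{3}$$
A stationary scheme can exploit only the range below $r_3$, which gives $\sqrt{r_1r_3}=1/L_{\rm st}$.

## IV. Slow Modes and Proof of the Main Result

We first locate the slow modes and derive the upper bounds. We then construct chains with extremal modes and derive the lower bounds.

Throughout, $\varepsilon<1/2$ and $\beta\le1/2$. The positive constants $c,C$ may change from line to line. They are absolute in Subsections A–C and may depend on $\varepsilon$ afterwards.

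### A. Only a few traps can be deep

Removing a few states to shorten the paths to a target is also the idea behind [12]. We select the states by the standard argument for distance domination in trees [20].

**Lemma 1.** Let $j\ge0$ and $M=2/r_{j+1}$. Every chain in $\mathcal C(n,\varepsilon)$ has a set $W\subseteq X\setminus B$ with $|W|\le j$ and a function $h:X\to[M/2,M]$ such that $Hh\le h-1$ on $X\setminus W$.

*Proof.* Let $d=\lfloor n/(j+1)\rfloor$. Every state can reach $B\cup Z$, so there is a shortest-path forest rooted in $B\cup Z$. While some vertex has depth above $d$, take a deepest one, add its $d$th ancestor to $W$, and delete the subtree rooted at that ancestor. Each round deletes at least $d+1>n/(j+1)$ states of $X\setminus B$. Hence $|W|\le j$, and every state $s$ has distance $d(s)\le d$ to $W\cup B\cup Z$.

Put $t_l=\sum_{i=1}^l\varepsilon^{-i}$, so that $\varepsilon t_{l+1}=t_l+1$ and $t_d+1\le2\varepsilon^{-d}\le\beta M$. Define $h(s)=M-t_{d-d(s)}\in[M/2,M]$ on $S$. For $s\in B$,
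$$Hh(s)\le M-\beta M\le h(s)-1.$$
Any other $s\in X\setminus W$ moves one step closer with probability at least $\varepsilon$. Thus $Hh(s)\le Ph(s)\le M-\varepsilon t_{d-d(s)+1}=h(s)-1$. ∎

Let $\Delta$ be the diagonal matrix of the function $h$ for $j=0$, and set
$$\xi=r_1/4,\qquad A=(1-\xi)^{-1}\Delta^{-1}H\Delta.$$
Then $\|\Delta\|\,\|\Delta^{-1}\|\le2$. For every $j$, the function in Lemma 1 has $\xi h\le1/2$, so $(1-\xi)^{-1}Hh\le h-1/2$ on $Y=X\setminus W$. For $j=0$, this shows that $A$ is substochastic. For general $j$, iterating the inequality and conjugating by $\Delta$ gives
$$\Big\|\sum_{t\ge0}A_{YY}^t\Big\|\le 8/r_{j+1}.\tag{4}$$

### B. Location of the slow modes

Since $A$ need not be normal, we must locate approximate eigenvalues as well as exact ones.

**Lemma 2.** There is an absolute constant $C_0\ge1$ with the following property. Suppose that $w\ne0$ and $\|Af-(1+w)f\|\le\min(1,|w|^2/6)$ for a complex vector $f$ with $\|f\|=1$. Then $\rho=|w|$ and $\psi=|\arg w|$ satisfy
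$$\rho\le3,\qquad\cos\psi\le-\frac\rho4,\qquad \psi\ge\frac\pi2+\frac\pi j-C_0\sqrt{\frac{\rho}{r_{j+1}}}\quad\text{for all }j\ge2.\tag{5}$$

*Proof.* Write $z=1+w$ and $\tau=\min(1,\rho^2/6)$. We have $|z|\le1+\tau$, so $\rho\le3$ and $|z|^2\le1+\rho^2/2$. This gives the first two claims.

Fix $j\ge2$, take $W$ from Lemma 1, and put $\theta=8\rho/r_{j+1}\ge\rho$. By conjugation, assume $w=\rho e^{\mathrm i\psi}$. Since $\psi\ge\pi/2$, we may assume that $\theta$ is below a small absolute constant. Otherwise a large $C_0$ makes the claim trivial.

List the values of $f$ on $W$ as $v_1,\dots,v_j$, padding with zeros, and let $\Pi=\operatorname{conv}\{0,v_1,\dots,v_j\}$. With $G=\sum_tA_{YY}^t$,
$$f_Y=GA_{YW}f_W+G(f-Af)_Y.$$
The matrix $GA_{YW}$ is substochastic and $\|f-Af\|\le2\rho$. By (4), every entry of $f$ is within $2\theta$ of $\Pi$. In particular, $\max_i|v_i|\ge1/2$. By convexity, every entry of $A^tf$ is also within $2\theta$ of $\Pi$.

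For $0\le u\le4\pi$ and $t=\lfloor u/\rho\rfloor$, we have $\|A^tf-z^tf\|\le t\tau(1+\tau)^t\le C\rho$ and $|z^t-\exp(ue^{\mathrm i\psi})|\le C\rho$. With $\mathbb D$ the closed unit disk, it follows that
$$\exp(ue^{\mathrm i\psi})\,\Pi\subseteq\Pi+C\theta\,\mathbb D\qquad(0\le u\le4\pi).\tag{6}$$

*Case $j=2$.* Let $\zeta=\exp(e^{\mathrm i\psi})$. By (6), some substochastic $2\times2$ matrix $A'$ satisfies $\|(A'-\zeta I)v\|\le C\theta$. Multiplying by the adjugate gives $|\det(A'-\zeta I)|\le C\theta$. Both eigenvalues of $A'$ are real, so $|\operatorname{Im}\zeta|^2\le C\theta$. The claim follows because $\operatorname{Im}\zeta=e^{\cos\psi}\sin(\sin\psi)\ge c(\pi-\psi)$.

*Case $j\ge3$.* We may assume $\psi\le\pi/2+\pi/j$, so $\sin\psi\ge1/2$. Take $v_i$ with $|v_i|\ge1/2$. As $u$ runs through $[0,4\pi]$, the point $\exp(ue^{\mathrm i\psi})v_i$ takes every argument, with modulus at least $e^{-4\pi}/2$. By (6), the support function of $\Pi$ is at least $e^{-4\pi}/2-C\theta\ge c$ in every direction. Hence $c\mathbb D\subseteq\Pi$, and the right side of (6) lies in $(1+C'\theta)\Pi$ for an absolute $C'$.

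Taking $u=\sqrt\theta$, we obtain $\lambda\Pi\subseteq\Pi$ for
$$\lambda=\frac{\exp(\sqrt\theta\,e^{\mathrm i\psi})}{1+C'\theta}=1+\sqrt\theta\,e^{\mathrm i\psi}+O(\theta).$$
As $0$ is interior to $\Pi$, each $\lambda v_i$ is a convex combination of $v_1,\dots,v_j$. So $\lambda$ is an eigenvalue of a $j\times j$ stochastic matrix. Now (2) gives $\cos(\psi-\pi/j)\le C\sqrt\theta$, and hence $\pi/2+\pi/j-\psi\le C\sqrt\theta$. ∎

Let $\Omega$ be the set of all $w\neq0$ satisfying (5). It does not depend on the chain. For an absolute constant $c_*\le1/16$ chosen below, define
$$w_*=\frac\xi{1-\xi},\qquad\rho_*=c_*w_*,\qquad\sigma=\frac{\rho_*^2}6,\qquad\Omega^+=\Omega\cup\rho_*\mathbb D.$$

**Lemma 3.** The eigenvalues of $A-I$ lie in $\Omega^+$. If $Q$ is a real polynomial with $Q(w_*)\ne0$, then $p(z)=Q\big(\frac z{1-\xi}-1\big)/Q(w_*)$ satisfies $p(1)=1$ and
$$\|p(H)V\|\le C\sigma^{-2}\,\frac{\sup_{\Omega^+}|Q|}{|Q(w_*)|}.$$

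*Proof.* The function $\nu(w)=\min_{\|f\|=1}\|Af-(1+w)f\|$ is 1-Lipschitz, and $\{\nu\le\sigma\}\subseteq\Omega^+$ by Lemma 2. In a grid of mesh $\sigma/4$, take the union of the closed squares that meet $\{\nu\le\sigma/2\}$. This union lies in $\Omega^+$ and contains the spectrum of $A-I$ in its interior. Its boundary has length at most $C/\sigma$, and the resolvent has norm at most $2/\sigma$ there. Cauchy's formula gives $\|Q(A-I)\|\le C\sigma^{-2}\sup_{\Omega^+}|Q|$. Conjugate by $\Delta$ and use $\|V\|\le1$. ∎

### C. Proof of the upper bounds

**Upper bound in Theorem 1.** We construct an analytic function of modulus at most $1$ on $\Omega$ that exceeds $1+c/L$ at $w_*$, and then turn its powers into polynomials.

*Step 1: the function.* For $j\ge3$, let $r_j^-=(\alpha_j/(2C_0))^2r_j$. Using principal branches, define
$$t_j(w)=\frac1{1+\sqrt{1+r_j^-/w}},\qquad F(w)=w\exp\sum_{j\ge3}\alpha_j\big(8t_j(w)-2\log t_j(w)\big).$$
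The series converges locally uniformly off $[-1,0]$, including at infinity. So $F$ is analytic off $[-1,0]$, has a simple pole at infinity, and is positive for $w>0$.

Write $\rho=|w|$ and $\chi_j=\min\big(1,\sqrt{\rho/r_j^-}\big)$. The square root in $t_j$ has positive real part, so $|t_j|^{-2}\ge1+|1+r_j^-/w|$. Together with the triangle inequality, this gives
$$\frac{\chi_j}{1+\sqrt2}\le|t_j|\le\chi_j.$$
Since $\sum_j\alpha_j=1/2$, we have, up to absolute constant factors,
$$|F(w)|\asymp\rho^{1/2}\prod_{j\ge3}(\rho+r_j^-)^{\alpha_j}.\tag{7}$$

*Step 2: its argument.* Let $w=\rho e^{\mathrm i\psi}\in\Omega\setminus[-1,0]$, with $0\le\psi\le\pi$ by symmetry. Then $\phi_j=\arg t_j$ lies in $[0,\psi/2]$, and an argument of $F(w)$ is
$$\Theta=\psi+\sum_{j\ge3}\alpha_j\big(8|t_j|\sin\phi_j-2\phi_j\big).$$
From $\operatorname{Re}(1/t_j)\ge1$ we get $|t_j|\le\cos\phi_j$. So each bracket is at most $4\sin2\phi_j-2\phi_j\le3$. From $\sin\phi_j\ge2\phi_j/\pi$ and $8>\pi(1+\sqrt2)$, each bracket is at least $-\psi(1-\chi_j)$. Therefore
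$$\psi\Big(\frac12+\sum_{j\ge3}\alpha_j\chi_j\Big)\le\Theta\le\pi+\frac32.$$

If all $\chi_j$ equal $1$, then $\Theta\ge\psi\ge\pi/2+\rho/4$ and $|F|\le C\rho$. Otherwise let $j\ge2$ be least with $\chi_{j+1}<1$. By (3) and (5),
$$\Theta\ge\frac{j\psi}{j+2}+\frac\pi2\alpha_{j+1}\chi_{j+1}\ge\frac\pi2+(\pi-1)C_0\sqrt{\frac\rho{r_{j+1}}}\ge\frac\pi2+\sqrt\rho,$$
and $|F|\le C\sqrt\rho$. In both cases, $\pi/2+c|F|\le\Theta\le\pi+3/2<3\pi/2$, so $\operatorname{Re}F\le-c|F|^2$. For a small absolute $\mu>0$, the function $\Phi=1+\mu F$ thus satisfies $|\Phi|\le1$ on $\Omega\setminus[-1,0]$.

By (3), (7) and $\sum_j\alpha_j\log(1/\alpha_j)<\infty$, we have $F(w_*)\ge c/L$. By (7), we can choose $c_*$ so that $|F(w)|\le F(w_*)/2$ for $|w|\le\rho_*$. Hence, on $\Omega^+\setminus[-1,0]$,
$$|\Phi|\le\Phi_0:=1+\tfrac\mu2F(w_*)\le e^{-c/L}\,\Phi(w_*).\tag{8}$$

*Step 3: the polynomial.* The set $\Omega^+$ contains the $\sigma$-neighborhood of $[-1,0]$. Indeed, a point of this neighborhood with $\rho>\rho_*$ has negative real part, $\rho\le2$ and $\sin\psi\le\sigma/\rho\le\rho/6$, and these facts imply (5).

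Let $Q$ be the polynomial part of the Laurent series of $\Phi^k$ at infinity. It is real and has degree $k$. For a simple contour around $[-1,0]$,
$$\frac1{2\pi\mathrm i}\oint\frac{\Phi(\zeta)^k}{\zeta-w}\,d\zeta=\begin{cases}Q(w)&w\text{ inside},\\Q(w)-\Phi(w)^k&w\text{ outside}.\end{cases}$$
Use the contour at distance $\sigma$ from the segment when $w$ is within $\sigma/2$ of the segment, and the contour at distance $\sigma/4$ otherwise. By (8),
$$\sup_{\Omega^+}|Q|\le C\Phi_0^k/\sigma,\qquad|Q(w_*)-\Phi(w_*)^k|\le C\Phi_0^k/\sigma.$$
If $Ce^{-ck/L}/\sigma\le1/2$, then $Q(w_*)\ge\Phi(w_*)^k/2$, and Lemma 3 gives $E_k\le C\sigma^{-3}e^{-ck/L}$. Otherwise this bound follows from $E_k\le1$. Finally, $\sigma^{-3}\le Cr_1^{-6}\le CL^{11}$, because $1/r_1\le L^{12/7}$. ∎

**Upper bound in Theorem 2.** We use a second-order recursion related to those in [9], and show that it is stable on the whole class. Let $\eta=c_0r_3\le1/2$ for a small absolute $c_0$, and consider
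$$4(x-1)^2=w(x-1+\eta).\tag{9}$$

We claim that both roots have $|x|\le1$ when $w\in\Omega$. If $|x|>1$, then $v=1/(x-1)$ has $\operatorname{Re}v>-1/2$, and $4/w=v+\eta v^2$. Hence
$$\operatorname{Re}(4/w)>-\tfrac12-\eta(\operatorname{Im}v)^2,\qquad|\operatorname{Im}(4/w)|\ge\tfrac12|\operatorname{Im}v|.$$
Since $-\operatorname{Re}(4/w)\ge1$ by (5), these inequalities give
$$\rho|\cos\psi|<32\eta\sin^2\psi.\tag{10}$$
If $\rho\le r_7/(4C_0)^2$, then (5) with $j=6$ gives $|\cos\psi|\ge1/4$, and (5) with $j=2$ gives $\sin^2\psi\le C_0^2\rho/r_3$. For larger $\rho$, we have $\rho|\cos\psi|\ge\rho^2/4\ge cr_7^2\ge cr_3$, using $\varepsilon^{n/21}\le\beta$. Both cases contradict (10) when $c_0$ is small. This proves the claim.

At $w=w_*$, equation (9) has a root $x_*=1+y_*$ with
$$y_*\ge\max\big(w_*/4,\ \sqrt{w_*\eta}/2\big)\ge c/L_{\rm st}.$$
For $|w|\le\rho_*$, both roots satisfy $|x-1|\le|w|/4+\sqrt{|w|\eta}/2\le y_*/2$. Define
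$$Q_{k+1}=\Big(2+\frac w4\Big)Q_k-\Big(1+\frac{(1-\eta)w}4\Big)Q_{k-1},\qquad Q_0=1,\quad Q_{-1}=1/x_*.$$
Its characteristic equation is (9). Thus $Q_k(w_*)=x_*^k$, and $|Q_k|\le C(k+1)(1+y_*/2)^k$ on $\Omega^+$.

With $w=z/(1-\xi)-1$, the polynomials $Q_k/x_*^k$ are the error polynomials of the stationary scheme defined by
$$a_0+b_0z=\frac{2+w/4}{x_*},\qquad a_1+b_1z=-\frac{1+(1-\eta)w/4}{x_*^2},$$
started at $U_{-1}=U_0=0$. By Lemma 3, its convergence factor is at most $(1+y_*/2)/(1+y_*)\le1-c/L_{\rm st}$. The error bound also follows from Lemma 3, since $\sigma^{-2}\le Cr_1^{-4}\le CL_{\rm st}^6$. ∎

### D. Chains with extremal modes

**Definition 4.** A number $w$ is *visible with factor $K$* if some chain in $\mathcal C(n,\varepsilon)$ has $1+w$ as an eigenvalue of $H$, and $|p(1+w)|\le K\|p(H)V\|$ for every real polynomial $p$.

Visibility is preserved by conjugation. A left eigenvector $\ell$ with $\ell V\ne0$ gives the factor $\|\ell\|_1/|\ell V|$.

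Fix an integer $i_0$ with $(2\varepsilon)^{-i_0}\ge128/\varepsilon$. Our traps are ladders, in which level $i$ leads to level $i+1$ with probability $u_i$. We set $u_i=u$ for $i<i_0$ and $u_i=\varepsilon$ otherwise, where $u\in[\varepsilon,1/2]$ is a tuning parameter.

**Lemma 4.** If $4r_1\le\rho<\beta\varepsilon^{i_0}$, then $-\rho$ is visible with factor $1$.

*Proof.* Let $z=1-\rho\ge3/4$, and let $d$ be least with $\beta(\varepsilon/z)^d\le\rho$. Then $d>i_0$. Also $d\le n$: if $n\rho\le1$, then $z^{-n}\le4$, and otherwise $\beta(\varepsilon/z)^n\le(2/3)^n\le1/n<\rho$.

Take levels $0,\dots,d$, of which only $d$ is accepting. Level $i<d$ climbs with probability $u_i$ and otherwise falls to $0$. Level $d$ returns to $0$. Here $V\equiv1$.

The vector $\ell_i=z^{-i}u_0\cdots u_{i-1}$ satisfies $\ell H=z\ell$ at all levels above $0$. Summing over the levels shows that the remaining equation is $\beta\ell_d=\rho\sum_i\ell_i$. Its right side lies in $[\rho,3\rho]$. Its left side is at most $\rho$ at $u=\varepsilon$, and at least $128\rho$ at $u=1/2$. So some $u$ makes $\ell$ a positive left eigenvector, and then $\ell V=\|\ell\|_1$. ∎

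For large $n$, this confirms that the plain update has worst-case error at least $(1-4\beta\varepsilon^n)^k$. To obtain oscillation, we join several ladders in a ring.

**Lemma 5.** There is $c_1>0$, depending only on $\varepsilon$, with the following property. Let $j\ge2$ and $d\ge0$ be integers with $jd\le n$, and put $\kappa=\beta\varepsilon^d$. Suppose that $\rho>0$ satisfies
$$j,d\le\rho^{-1/2},\qquad\theta:=\sqrt{j\kappa/\rho}+\sqrt\rho\le c_1.$$
Then some $w=\rho e^{\mathrm i\psi}$ with $|\psi-\pi/2-\pi/j|\le C\theta$ is visible with factor $C(\rho/r_1)^3$.

*Proof. The chain.* Let $\omega=e^{2\pi\mathrm i/j}$, so that $\arg(\omega-1)=\pi/2+\pi/j$ and $4/j\le|\omega-1|\le2$. Define integers $M$ and $D$ by
$$M=d+\lceil\log\beta/\log\varepsilon\rceil,\qquad\varepsilon\rho/2<|\omega-1|\varepsilon^D\le\rho/2.$$
Then $\varepsilon\kappa<\varepsilon^M\le\kappa$ and $\varepsilon\rho/4<\varepsilon^D\le j\rho\le\sqrt\rho$. For small $c_1$, it follows that $i_0\le D<M$ and $D\rho\le C\sqrt\rho$. Since $M-d\le1/\beta$, we also have $\gamma_B^{M-d}\ge1/4$.

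The states are $(t,i)$ with $t\in\mathbb Z/j\mathbb Z$ and $0\le i\le M$.

- A state $(t,i)$ with $i<M$ is accepting exactly when $i\ge d$.
- It climbs to $(t,i+1)$ with probability $u_i$. Otherwise it falls to $(t,0)$ if $i<D$, and to $(t+1,0)$ if $i\ge D$.
- The states $(t,M)$ are absorbing, and among them only $(0,M)$ is accepting.

This chain belongs to $\mathcal C(n,\varepsilon)$.

*The eigenvalue.* Let $z=1+w$ with $|w|=\rho$, and let $\Gamma_i$ be the discount at level $i<M$. Put $\ell_i(z)=z^{-i}\prod_{l<i}\Gamma_lu_l$. The row vector with entries $\omega^{-t}\ell_i$ satisfies the eigenvector equations at levels $1,\dots,M-1$. At level $0$, the equation is
$$z=\sum_{i<D}\Gamma_i(1-u_i)\ell_i+\omega\sum_{D\le i<M}\Gamma_i(1-u_i)\ell_i.$$
Using $\Gamma_iu_i\ell_i=z\ell_{i+1}$, it becomes
$$w\,\Sigma(z)=(\omega-1)J(z)-K(z),\tag{11}$$
where
$$\Sigma=\sum_{i<M}\ell_i,\qquad J=\sum_{D\le i<M}\Gamma_i(1-u_i)\ell_i,\qquad K=z\ell_M+\beta\sum_{d\le i<M}\ell_i.$$

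At $z=1$, we have $1\le\Sigma(1)\le2$ and
$$\tfrac18(u/\varepsilon)^{i_0}\varepsilon^D\le J(1)\le(u/\varepsilon)^{i_0}\varepsilon^D.\tag{12}$$
The lower bound comes from the first term of $J$. The upper bound follows by telescoping, since each term is at most $\ell_i-\ell_{i+1}$.

We have $\ell_{i+1}(1)\le\ell_i(1)/2$ and $|z|\ge3/4\ge\sqrt\varepsilon$. Summing geometric series gives, uniformly in $u$,
$$\Sigma(z)=\Sigma(1)(1+O(\rho)),\qquad J(z)=z^{-D}J(1)(1+O(\rho))=J(1)(1+O(\sqrt\rho)).$$
Since $|z|^{-D}$ and $|z|^{-d}$ are bounded and $\varepsilon/|z|\le\sqrt\varepsilon$,
$$|K(z)|\le C\varepsilon^{(M+D)/2}+C\kappa\le C\sqrt{j\kappa\rho}\le C\theta\rho.$$
Also $|\omega-1|J(1)\ge\varepsilon\rho/16$. Thus (11) has the form
$$w=(\omega-1)\nu(u)\big(1+\Xi(u,w)\big),\qquad\nu(u)=J(1)/\Sigma(1),$$
where $\Xi$ is continuous and $|\Xi|\le C\theta\le1/4$.

By (12), $|\omega-1|\nu(\varepsilon)\le\rho/2$ and $|\omega-1|\nu(1/2)\ge4\rho$. Put $w=\rho e^{\mathrm i\psi}$, and consider the functions
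$$|\omega-1|\,\nu(u)\,|1+\Xi|-\rho,\qquad\psi-\frac\pi2-\frac\pi j-\arg(1+\Xi)$$
on the rectangle $\varepsilon\le u\le1/2$, $|\psi-\pi/2-\pi/j|\le1$. The first has opposite signs at the two extreme values of $u$, and the second at the two extreme values of $\psi$. By the Poincaré–Miranda theorem, they have a common zero. This solves (11) with $|\psi-\pi/2-\pi/j|\le C\theta$.

*Visibility.* A left eigenvector on all of $X$ is given by
$$\ell'(t,i)=(z-\gamma_B)\omega^{-t}\ell_i\quad(i<M),\qquad\ell'(0,M)=z\ell_M.$$
Since $\sum_t\omega^{-t}=0$, we have $(1-z)\ell'V=\ell'R=\beta z\ell_M$. Being an eigenvalue of $H$, the number $z$ has $|z|\le1$, so $|z\ell_M|\ge c\kappa$. Hence
$$\frac{\|\ell'\|_1}{|\ell'V|}\le\frac\rho\beta\Big(1+\frac{3j(\rho+\beta)}{|z\ell_M|}\Big)\le\frac{Cj\rho(\rho+\beta)}{\beta\kappa}\le C\Big(\frac\rho{r_1}\Big)^3.$$
The last step uses $\beta\ge\kappa\ge r_1$ and $j\le\rho/\kappa$. ∎

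We now choose one chain at each scale.

**Lemma 6.** There are constants $c_2,C_2,n_0$, depending only on $\varepsilon$, such that the following holds for $n\ge n_0$, with $r_j^+=C_2j^5r_j$. For each $\rho\in[4r_1,c_2]$, there is $\psi(\rho)\in[\pi/2,\pi]$ such that $\rho e^{\pm\mathrm i\psi(\rho)}$ are visible with factor $C(\rho/r_1)^3$. Moreover:

1. $\psi(\rho)\le0.9\pi$ whenever $\rho\ge r_3^+$.
2. Some measurable $\lambda$ with $\frac12\le\lambda(\rho)\le\frac\pi{2\psi(\rho)}$ satisfies $\displaystyle\int_{4r_1}^{c_2}\lambda(\rho)\frac{d\rho}\rho\ge\log L-C$.

*Proof.* Choose $C_2$ large and $c_2$ small. Then choose $n_0$ so that $r_2^+<\beta\varepsilon^{i_0}$, $r_3^+<c_2$ and $4e^3r_1\le c_2$. This can be done uniformly in $\beta\le1/2$. For $\rho<r_2^+$, use Lemma 4 and $\lambda=1/2$.

For $r_m^+\le\rho<r_{m+1}^+$ with $m\ge2$, use Lemma 5 with
$$j=\min\big(m,\lfloor\rho^{-1/2}\rfloor\big),\qquad d=\min\big(\lfloor n/m\rfloor,\lfloor\rho^{-1/2}\rfloor\big).$$
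Either $\kappa\le r_m/\varepsilon$ or $\kappa\le2^{-\lfloor\rho^{-1/2}\rfloor}$. In both cases,
$$\theta\le\bar\theta(\rho):=(\varepsilon C_2)^{-1/2}m^{-2}\sqrt{r_m^+/\rho}+C\sqrt\rho.$$
The choice of $C_2$ and $c_2$ makes $\bar\theta$ as small as needed, so Lemma 5 applies.

Let $\psi(\rho)=|\arg w|$ for the resulting $w$. It is at least $\pi/2$, since $|1+w|\le1$. Since $1/j\le1/m+2\sqrt\rho$, it is at most $\pi/2+\pi/m+C\bar\theta$. This gives the first assertion and lets us take $\lambda=\max\big(\frac12,\frac m{m+2}-C\bar\theta\big)$.

The integral of $\bar\theta\,d\rho/\rho$ is at most $C\sum_m m^{-2}+C$. By (3),
$$\int_{4r_1}^{c_2}\lambda\frac{d\rho}\rho\ge\frac12\log\frac{c_2}{4r_1}+\sum_{j\ge3}\alpha_j\log\frac{c_2}{r_j^+}-C\ge\log L-C.\qquad∎$$

Each ring has at most $n+m(2+\log\beta/\log\varepsilon)$ states. If $m>n$, then $r_m^+\le1$ forces $C_2m^5\beta\varepsilon\le1$. Hence all these chains have $O(n)$ states for fixed $\varepsilon$ and $\gamma_B$.

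### E. Proof of the lower bounds

**Lower bound in Theorem 1.** Let $p$ be real, with $\deg p\le k$ and $p(1)=1$. Let $\delta$ be the supremum of $\|p(H)V\|$ over the chains of Lemma 6. It is positive, since $p$ has finitely many zeros.

Write $\rho=4r_1e^x$ and $x_1=\log(c_2/(4r_1))\ge3$. Define
$$g(x,y)=\log^+\frac{|p(1+4r_1e^{x+\mathrm iy})|}{C_3\delta},\qquad N=\log\frac1{C_3\delta}.$$
By Lemma 6, we can choose $C_3$ so that $g(x,\pm\psi(\rho))\le3x$ for $0\le x\le x_1$. It suffices to prove $N\le\max(60,Ck/L)$, so assume $N\ge60$.

Let $\langle\cdot\rangle$ denote the average over $y\in[0,2\pi]$, and put $m(x)=\langle g^2\rangle^{1/2}$. Jensen's formula gives $m\ge N$. Subharmonicity of $g^2$ in the variable $w=4r_1e^{x+\mathrm iy}$ gives $m'\ge0$.

The function $g^2$ has a locally Lipschitz gradient, and its Laplacian is $2|\nabla g|^2$ almost everywhere. Hence $(m^2)''=2\langle g_x^2+g_y^2\rangle$. Cauchy–Schwarz gives $m'^2\le\langle g_x^2\rangle$, so
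$$mm''\ge\langle g_y^2\rangle\quad\text{for almost every }x.$$
The function $(g-3x)^+$ vanishes at $y=\pm\psi$. These points cut the circle into arcs of length at most $2\psi$. Wirtinger's inequality on the arcs gives
$$\langle g_y^2\rangle\ge\lambda^2\big\langle((g-3x)^+)^2\big\rangle\ge\lambda^2\langle g^2-6xg\rangle\ge\lambda^2(m^2-6xm).$$
Thus $f=m-6x$ satisfies $f''\ge\lambda^2f$ almost everywhere on $[0,x_1]$.

On $[0,1]$ we have $f\ge N-6$, and $f'(0)\ge-6$. Since $\lambda\ge1/2$, we get $f(1)\ge N/2$ and $f'(1)\ge N/8$. Both $f$ and $f'$ then stay positive on $[1,x_1]$, and
$$(ff')'\ge f'^2+\lambda^2f^2\ge2\lambda ff'.$$
By Lemma 6 and $\lambda\le1$, this gives $ff'\ge cN^2L^2$ on $[x_1-1,x_1]$. Integrating,
$$f(x_1)\ge cNL.\tag{13}$$

To bound $f(x_1)$ from above, write $p(1+w)=a\prod_i(w-w_i)$ and put $\hat p(t)=|a|\prod_i(t-|w_i|)$. For $\rho\in[c_2/2,c_2]$,
$$|\hat p(\rho)|\le\min_{|w|=\rho}|p(1+w)|\le C_3\delta e^{3x_1}.$$
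By Chebyshev's extremal inequality, a real polynomial of degree at most $k$ bounded by $1$ on $[-1,1]$ is bounded by $14^k$ at $-7$. Rescaling gives
$$\max_{|w|=c_2}|p(1+w)|\le|\hat p(-c_2)|\le14^kC_3\delta e^{3x_1}.$$
Hence $m(x_1)\le3k+3x_1$, and so $f(x_1)\le3k$. With (13), this gives $N\le Ck/L$. ∎

Corollary 1 follows by solving the two bounds of Theorem 1 for $k$.

**Lower bound in Theorem 2.** Constants may now also depend on $q$. Suppose that the convergence factor is $1-g$ with $g>0$, as otherwise there is nothing to prove. Put
$$a(x)=x^q-\sum_ia_ix^{q-1-i},\qquad b(x)=\sum_ib_ix^{q-1-i},\qquad\Psi(y)=\frac{a(1+y)}{b(1+y)}-1.$$
We have $a(1)=b(1)$. This number is nonzero, since otherwise $x=1$ would be a characteristic root for every $z$. So $\Psi$ has a zero at $0$ and a pole at infinity. By Definition 3,
$$\Psi(y)\text{ is not visible whenever }|1+y|>1-g.\tag{14}$$

Let $m(t)$ be the mean of $\log|\Psi|$ on $|y|=e^t$. By Jensen's formula, $m$ is continuous and piecewise linear, has integer slopes at most $q$, and runs from $-\infty$ to $+\infty$.

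Call $t$ *regular* if its distance from $0$, from $\log g$, and from the log-modulus of each nonzero zero or pole of $\Psi$ exceeds a sufficiently large constant. The other values of $t$ form a set of measure at most $C$.

Let $t$ be regular, with slope $\nu=m'(t)\ge1$. Factoring $\Psi$ shows that, on the annulus $|\log|y|-t|\le1$,
$$\Psi(y)=e^{m(t)+\mathrm i\phi}(ye^{-t})^\nu e^{\Xi(y)},$$
where $\phi$ is real and $\Xi$ is analytic with $|\Xi|<0.1$. Apply Rouché's theorem in the variable $\log y$, on disks of radius $0.1/\nu$. It shows that the image of the annulus contains the circle $|w|=e^{m(t)}$. It also shows that the image of the half-annulus $\operatorname{Re}y\ge0$ contains an arc of this circle of angle $\min(2\pi,\nu\pi-0.2)$.

Suppose that $4r_1\le e^{m(t)}\le c_2$. Then the circle carries the visible points of Lemma 6, and (14) has three consequences.

- We have $\log g<t<0$, since otherwise $|1+y|>1-g$ on the whole annulus.
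- We have $\nu\le2$, since $|1+y|\ge1$ on the half-annulus.
- If $e^{m(t)}\ge r_3^+$, then $\nu=1$, since every arc of angle above $1.8\pi$ contains a visible point.

Let $\chi$ equal $1/2$ on $[\log(4r_1),\log r_3^+)$, equal $1$ on $[\log r_3^+,\log c_2]$, and vanish elsewhere. For regular $t$, we have shown that $\chi(m(t))m'(t)$ is at most $1$ on $(\log g,0)$ and at most $0$ elsewhere. Therefore
$$\log\frac{c_2}{\sqrt{4r_1r_3^+}}=\int\chi=\int\chi(m(t))\,m'(t)\,dt\le\log\frac1g+C.$$
Hence $g\le C\sqrt{r_1r_3}=C/L_{\rm st}$. ∎

## V. Case Study

In this section, a ring of three traps shows why the usual square-root tuning fails. Fix $\varepsilon$ and $\gamma_B$, and let $n$ grow. Since $A$ is substochastic, every chain in the class has spectral radius at most $1-\xi$. Nesterov's scheme tuned to this gap [8], [9] is
$$U_{k+1}=(1+a)\mathcal TU_k-a\,\mathcal TU_{k-1},\qquad a=\frac{1-\sqrt\xi}{1+\sqrt\xi}.$$
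For an eigenvalue $z$, its characteristic roots are
$$x=(1-\sqrt\xi)\big(z'\pm\sqrt{z'(z'-1)}\big),\qquad z'=z/(1-\xi).$$
For $z\in[0,1-\xi]$, both have modulus at most $1-\sqrt\xi$. This suggests the exponent $n/2$.

Now take the chain of Lemma 6 at $\rho=r_3^+$. It has three ladders, each with $\lfloor n/3\rfloor$ rejecting levels. It has a visible $w$ with $|w|=\rho$ and $|\arg w|\le0.9\pi$. Since $\xi=o(\rho)$, one root is
$$x=1+(1+o(1))\sqrt w,\qquad|\arg\sqrt w|\le0.45\pi.$$
Thus $|x|>1$ for large $n$. Zero initialization gives error polynomials $p_{-1}=p_0=1$, and neither root equals $1$, so the growing mode is present. By visibility, $\|U_k-V\|$ is unbounded.

Divergence of momentum on a deterministic cycle was observed in [8]. Here it is caused by a mode exponentially close to $1$. The scheme of Theorem 2 converges on this chain because its parameter $\eta$ is set at the scale $r_3$, where three traps first fit.

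## VI. Conclusion and Future Work

We determined how far fixed coefficients can improve the guarantee of [1], for $\varepsilon<1/2$, $\gamma_B\ge1/2$ and large $n$. The exponent of $1/\varepsilon$ drops from $n$ to $2n/3$ for stationary schemes of bounded order, and to $7n/12$ for arbitrary fixed coefficients. Both exponents are optimal, and the factor $1/(1-\gamma_B)$ remains in both cases.

Our bounds count synchronous Bellman updates for a fixed policy in exact arithmetic. They do not count the offline computation of the coefficients. The lower bounds do not apply to methods that adapt to the chain, such as Krylov solvers or the algorithm of [12].

The lower bound of Theorem 1 also holds for fixed-coefficient value iteration on MDPs, since a chain is an MDP with one action. The upper bounds rely on linearity. We do not know whether an exponent below $n$ is attainable when the maximizing policy changes between updates.
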